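\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Minimum Age of Status Updates in Unreliable M/G/1 Queueing Systems with Correlated Poisson Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When independent Poisson sources share a first-come, first-served server that breaks down, the average age of information (AoI) grows like $1/(1-\rho)$ as the load $\rho$ tends to one. In this paper, we ask how small the AoI can be when every source remains exactly Poisson but may be correlated with the other sources and, causally, with the server. Service and repair times are general with finite fifth moments. The completion time (service plus repairs) is scaled to have mean one, and its variance is $c^2$. For $N\ge2$ sources of equal rate, $(1-\rho)$ times the minimum AoI tends to $\frac12[(c-\sqrt N)^+]^2$. For $c^2<N$, we compare the Laplace transform of the completion time with $(1+Ns)^{-1/N}$. If the transform is larger for some $s>0$, the minimum AoI has exact order $\ln(1/(1-\rho))$. If it is smaller for all $s>0$, $N\ge3$, and service times are bounded away from zero, the minimum AoI stays bounded up to and including $\rho=1$. For any service time bounded away from zero, correlation also lowers the AoI at the best load from more than $N+\sqrt{2N}$ to $N+O(1)$. The first result extends to unequal rates when no source dominates.
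\end{abstract}

\begin{IEEEkeywords}
Age of information, multi-source M/G/1 queue, server failure, correlated Poisson arrivals, heavy traffic.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ge} of information (AoI) is the time since the newest update held by a monitor was generated, and it is the standard measure of freshness in status update systems \cite{Yates2021}. When several sources share one link, frequent updates shorten the gaps between samples but lengthen the queue. Link failures sharpen this conflict, because packets keep arriving during a repair.

The average AoI (AAoI) of the first-come, first-served (FCFS) M/M/1 queue was obtained in \cite{Kaul2012}, and multi-source versions were studied in \cite{Yates2019,Moltafet2020}. Inoue and Takine \cite{Inoue2024} solved the multi-source M/G/1 queue exactly, and a renewal source with Poisson cross traffic was treated in \cite{Mandjes2024}. Kumar \emph{et al.} \cite{Kumar2023} introduced active breakdowns and general repair times into the multi-source model. Later work covers unreliable tandem and parallel servers \cite{Kumar2025,Dadlani2026}, as well as Markovian arrivals with exponential service \cite{Kumar2024}.

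The analysis of \emph{correlated} Poisson sources at an unreliable server was left open in \cite{Kumar2023}. We study its extremal form: what is the least AAoI that any correlation can achieve? Each stream, observed alone, must be exactly Poisson, as one may require for unbiased sampling or to conceal activity from an observer of packet timings \cite{Soltani2015}. Otherwise the sources may depend on one another and on past breakdowns in any way. Queues with particular forms of dependence between service and inter-arrival times have a long history (see, e.g., \cite{Boxma2001}), but we know of no result on the optimum over all such dependence, for either age or delay.

Let $\rho$ be the load and $c$ the coefficient of variation of the service time including repairs. Assuming finite fifth moments, our contributions are: (i) the exact coefficient of $1/(1-\rho)$ in the minimum AAoI when no source dominates, which for $N\ge2$ equal rates vanishes if and only if $c^2\le N$; (ii) for equal rates and $c^2<N$, a Laplace transform test that, apart from its boundary case, separates logarithmic growth from an AAoI that is \emph{finite at full load}, the latter for $N\ge3$ and service times bounded away from zero; (iii) for such service times and equal rates, the removal of the $\sqrt N$ age penalty that independent sources pay at their best load.

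\section{System Model}
We first specify the queue and the correlations allowed, and then define the minimum AAoI.

\subsection{Unreliable M/G/1 Queue with Correlated Sources}
A set of $N\ge2$ sources feeds an initially empty FCFS queue. Simultaneous arrivals are ordered by source index. As in \cite{Kumar2023}, a packet needs a service time $S>0$, the server fails at rate $\alpha$ while serving, each failure requires an independent repair time $R$, and the interrupted service then resumes. We assume throughout that $\Exp[S^5]$ and $\Exp[R^5]$ are finite.

The \emph{completion time} $G$ of a packet is its service time plus its repair times \cite{Gaver1962}. It has a finite fifth moment, and its Laplace-Stieltjes transform (LST) and squared coefficient of variation are:
\begin{align}
G^*(s)&=S^*\big(s+\alpha-\alpha R^*(s)\big),\\
c^2&=\frac{\Var S}{\Exp[S]^2}+\frac{\alpha\Exp[R^2]}{\Exp[S](1+\alpha\Exp[R])^2}.
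\end{align}
We assume $c>0$ and choose the time unit so that $\Exp[G]=\Exp[S](1+\alpha\Exp[R])=1$. Source $k$ has rate $\lambda_k=\rho p_k$, where $0<\rho\le1$ and the shares $p_k>0$ are fixed and sum to one. We write:
\begin{equation}
\eps=1-\rho,\qquad \sigma=\sum_{k=1}^N\sqrt{p_k}.
\end{equation}
The rates are \emph{balanced} if $2\max_k\sqrt{p_k}\le\sigma$. Equal rates are balanced and have $\sigma=\sqrt N$.

Let $A_k(v,t]$ count the packets of source $k$ generated in $(v,t]$, and let $A=\sum_kA_k$. The $n$-th packet overall enters service at time $b_n$ and has completion time $G_n$. Let $\mathcal H_n$ be the $\sigma$-field generated by $G_1,\dots,G_n$, $b_{n+1}$, and all arrivals up to $b_{n+1}$. A joint law of the arrivals and completion times is \emph{admissible} if:
\begin{itemize}
\item[(A1)] each $A_k$ has the law of a Poisson process of rate $\lambda_k$;
\item[(A2)] each $G_{n+1}$ has the law of $G$ and is independent of $\mathcal H_n$.
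\end{itemize}
Condition (A2) says that nobody can foresee the service time or the breakdowns of a packet that has not entered service. The model of \cite{Kumar2023} is the admissible law in which everything is independent. Our lower bounds hold for all admissible laws. Our upper bounds use only shared randomness and delivery acknowledgments heard by all sources.

\subsection{Minimum Average AoI Definition}
Let $\Delta_k(t)$ be $t$ minus the timestamp of the last delivered packet of source $k$, with timestamp $0$ before the first delivery. Let $Q(t)$ be the number of packets in the system. We define:
\begin{equation}
\Delta_k=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\Exp[\Delta_k(t)]\,dt,
\end{equation}
and define $\bar Q$ from $Q(t)$ in the same way. The \emph{minimum AAoI} $\Delta_k^{\min}(\rho)$ is the infimum of $\Delta_k$ over admissible laws.

Our benchmark is the independent model. For $\rho<1$, \cite[Cor.~1]{Inoue2024} applied with service time $G$ gives:
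\begin{equation}
\Delta_k^{\mathrm{ind}}=\frac{\rho(1+c^2)}{2(1-\rho)}+\frac1{p_k}+\frac{1-\rho}{\lambda_kG^*(y_k)},
\label{eq:ind}
\end{equation}
where $y_k>0$ solves $y=\lambda_k+(\rho-\lambda_k)(1-G^*(y))$.

We often use Kingman's bound \cite{Kingman1962}. If a random walk or L\'evy process $V$ starts at $0$ and has mean $-\eta<0$ and variance $\varsigma^2$ per unit time, then:
\begin{equation}
\Exp\Big[\sup_{u\ge0}V(u)\Big]\le \frac{\varsigma^2}{2\eta}.
\label{eq:king}
\end{equation}
The first lemma reduces the AAoI to the mean queue length.

\begin{lemma}\label{lem:age}
For each $\delta\in(0,\frac14)$ there is a constant $C_\delta$ such that every admissible law with $\rho\in[\frac12,1]$ satisfies:
\begin{equation}
\frac{\bar Q}{1+\delta}-C_\delta\le\Delta_k\le\frac{1+\delta}{\rho-\delta}\,\bar Q+C_\delta .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:age}.\end{proof}

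\section{Poisson-Preserving Feedback: Steady-State Distribution}\label{sec:step}
A source that simply slows down after a breakdown is in general no longer Poisson. We therefore let the sources steer a backlog variable $Z$ that stays independent of the past of each \emph{single} source. This resembles the independence of state and past output in Burke's theorem \cite{Burke1956}, and the concealed trading in \cite{Kyle1985}. The steady-state law $\pi$ of $Z$ must solve the balance equation below, in which $\mu_V$ denotes the law of a random variable (RV) $V$ and $*$ denotes convolution.

\begin{lemma}\label{lem:bal}
Let $X$ and $Y$ be zero-mean RVs with finite fifth absolute moments and $\Var Y<\Var X$. Suppose that $\Exp[e^{-\theta X}]$ and $\Exp[e^{-\theta Y}]$ are finite for all $\theta>0$. Consider the equation:
\begin{equation}
\pi*\mu_Y=(\pi-\chi)+\chi*\mu_X,
\label{eq:bal}
\end{equation}
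for a probability measure $\pi$ with $\int|z|\,\pi(dz)<\infty$ and a measure $0\le\chi\le\pi$.
\begin{itemize}
\item[(a)] If $\Exp[e^{-\theta Y}]<\Exp[e^{-\theta X}]$ for $0<\theta\le\Theta<\infty$, there is a solution with $\int e^{-\theta z}\pi(dz)<\infty$ for $0<\theta<\Theta$.
\item[(b)] If this inequality holds for all $\theta>0$ and $-\infty<\essinf X<\essinf Y$, there is a solution with $\pi$ supported on $[0,\infty)$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:bal}.\end{proof}

Lemma~\ref{lem:bal} is a variant of known results on stochastic dominance after adding independent noise. See \cite[Thm.~2]{Pomatto2020} for the variance condition and \cite{Aubrun2009,Mu2021} for transform conditions on bounded RVs. We include a proof because we need the form \eqref{eq:bal} and control of both tails of $\pi$.

Equation \eqref{eq:bal} yields a feedback rule. Suppose a random object $F$, called a \emph{frame}, has a real \emph{deficit} $x(F)$ and can be drawn in two modes. In mode 0 we have $x(F)=0$, and in mode 1 we have $x(F)\sim\mu_X$. Consider the following reference experiment: draw $Z'\sim\pi$, select mode 1 with probability $(d\chi/d\pi)(Z')$ and mode 0 otherwise, and draw $F$ afresh in that mode. By \eqref{eq:bal}, $Z'+x(F)$ has law $\pi*\mu_Y$.

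A \emph{step} runs this experiment backward. Given independent $Z\sim\pi$ and $Y\sim\mu_Y$, it uses fresh randomness to draw $(Z',F)$ from the reference law conditioned on $Z'+x(F)=Z+Y$. Since $Z+Y\sim\pi*\mu_Y$, the output has exactly the reference law. Hence:
\begin{itemize}
\item[(P1)] $Z'=Z+Y-x(F)$ and $Z'\sim\pi$.
\item[(P2)] Let $\omega$ be a possibly randomized function of $F$ that has the same law in both modes. Let $W$ be generated before the step and be independent of $(Z,Y)$. Then $W$, $\omega$, and $Z'$ are mutually independent.
\end{itemize}

We also need Poisson streams whose sum is nearly regular, a process analogue of joint mixability \cite{Wang2016}. A \emph{background} is a family of Poisson processes $\Pi_k$ of rates $p_k$ on one probability space. With $\Pi=\sum_k\Pi_k$, its burstiness is measured by:
\begin{equation}
\Lambda(\eta)=\sup_{t\ge0}\Exp\Big[\sup_{0\le v\le t}\big\{\Pi(v,t]-(1+\eta)(t-v)\big\}\Big].
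\end{equation}

\begin{lemma}\label{lem:back}
(a) For $N\ge3$ equal rates, there is a background with $\Lambda(0)<\infty$. (b) For balanced rates, there is a constant $C$ such that, for each $\eta\in(0,\frac12]$, some background has $\Lambda(\eta)\le C\ln(1/\eta)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:back}.\end{proof}

\section{Correlated Multi-Source Unreliable M/G/1 Queue: AoI Analysis}
In this section, we construct an arrival scheme, bound its queue length, and match the result with lower bounds.

Fix $K\ge1$ and $\kappa\in(0,1]$. A \emph{cycle} is a run of independent copies of $G$, called \emph{slots}, stopped as soon as their total length $T$ is at least $K$. Let $\nu$ be the number of slots and set:
\begin{equation}
Y=\kappa(T-\nu).
\end{equation}
Here $T-\nu$ is the backlog that a unit-rate input would build up in the cycle, and $\kappa$ is the fraction of it that the sources will offset.

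A frame now consists of a length $\ell\in[0,K]$ and one point pattern on $(0,\ell]$ for each source. Its deficit is $\ell$ minus the total number of points. In mode 0, $\ell=0$. In mode 1, we use one of two designs:
\begin{itemize}
\item \emph{Full frame:} $\ell=K$. The numbers of points are the Poisson$(p_kK)$ quantiles of one common uniform RV, and the positions are independent and uniform.
\item \emph{Stopped frame} (equal rates only): all sources copy one Poisson process of rate $1/N$, and $\ell$ is the minimum of $K$ and the time of its $L$-th point.
\end{itemize}
Let $X$ be the deficit in mode 1. In either mode, the pattern of source $k$, continued by an independent Poisson process on $(\ell,K]$, is a Poisson process of rate $p_k$ on $(0,K]$. We call it the \emph{completed pattern}. Finally, let:
\begin{equation}
\Gamma_N(s)=(1+Ns)^{-1/N}.
\end{equation}

\begin{lemma}\label{lem:par}
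(a) If $\kappa c<\sigma$ and $K$ is large, the full frame meets the hypotheses of Lemma~\ref{lem:bal}(a) for some $\Theta>0$.

(b) Let the rates be equal, $\kappa=1$, $c^2<N$, and $G^*(s)<\Gamma_N(s)$ for all $s>0$. Then (a) holds with any prescribed $\Theta$ once $K$ is large enough.

(c) If, in addition, $S\ge s_0$ for a constant $s_0>0$, the stopped frame meets the hypotheses of Lemma~\ref{lem:bal}(b) for some $K$ and $L$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:par}.\end{proof}

Given a solution of \eqref{eq:bal} and a background, the scheme has three parts.

\emph{1) Cycles and frames.} Take a two-sided stationary sequence in which $Z_i\sim\pi$, cycle $i$ is independent of the earlier cycles and of $(Z_j,F_j)_{j\le i}$, and $(Z_{i+1},F_{i+1})$ is obtained from $(Z_i,Y_i)$ by a step. Lay the cycles end to end, with cycle $i$ on $[t_i,t_{i+1})$, and place $F_i$ on $(t_i,t_i+\ell_i]$. Pass to the time-stationary version by weighting the law by $T_0/\Exp[T]$ and placing the origin uniformly in cycle 0. The slot boundaries then form a stationary renewal process $\widehat D$.

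\emph{2) Arrivals.} Time outside the frames is \emph{free}. From time 0 on, fill it with an independent background whose clock runs only during free time. Let $\widehat A_k$ consist of the frame and background points of source $k$ in $(0,\infty)$. Keep each point independently with probability $\rho$ to obtain $A_k$.

\emph{3) Link to the server.} When a slot begins at or after $t_1$, assign to it the oldest packet that has arrived and has no slot yet. The length of the slot is the completion time of that packet. If there is no such packet, the slot is a \emph{dummy} whose length is simulated, as in the modified queue of \cite{Iglehart1970}. Cycle 0 is also simulated.

\begin{lemma}\label{lem:adm}
The scheme is admissible. Each packet is delivered no later than the end of its slot, so the scheme can be run from shared randomness and acknowledgments.
\end{lemma}
\begin{proof}See Appendix~\ref{app:adm}.\end{proof}

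\begin{lemma}\label{lem:up}
(a) Let $\pi$ be as in Lemma~\ref{lem:bal}(a), $0<\theta<\Theta$, and $0<\delta<\frac14$. For $0<\eps\le\frac12$, the scheme satisfies:
\begin{equation}
\bar Q\le\frac{(1-\kappa)^2c^2}{2(1-3\delta)\eps}+\frac1\theta\ln\frac1\eps+\Lambda(\delta\eps)+C.
\label{eq:up}
\end{equation}
(b) If $\pi$ is as in Lemma~\ref{lem:bal}(b), $\kappa=1$, and $S\ge s_0>0$, then $\bar Q\le\Lambda(0)+C$ for all $\rho\le1$.

In both cases, $C$ depends neither on $\rho$ nor on the background.
\end{lemma}
\begin{proof}See Appendix~\ref{app:up}.\end{proof}

\begin{lemma}\label{lem:low}
(a) If $c>\sigma$, then $\eps\bar Q\ge\frac12(c-\sigma)^2-o(1)$ as $\eps\downarrow0$, uniformly over admissible laws.

(b) Let the rates be equal and $G^*(s)>\Gamma_N(s)$ for some $s>0$. There is a constant $C$ such that every admissible law with $\bar Q<\infty$ has $\eps\ge e^{-C(1+\bar Q)}$.
\end{lemma}
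\begin{proof}See Appendix~\ref{app:low}.\end{proof}

We can now state the main results. In each upper bound, one admissible law serves all sources simultaneously.

\begin{theorem}\label{thm:one}
For balanced rates and every source $k$:
\begin{equation}
\lim_{\rho\uparrow1}(1-\rho)\,\Delta_k^{\min}(\rho)=\tfrac12\big[(c-\sigma)^+\big]^2.
\end{equation}
If $c<\sigma$, then moreover $\Delta_k^{\min}(\rho)=O\big(\ln\frac1{1-\rho}\big)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:age}, it suffices to prove both claims for the infimum of $\bar Q$. The lower bound is Lemma~\ref{lem:low}(a). For the upper bound, use Lemma~\ref{lem:par}(a) and the background of Lemma~\ref{lem:back}(b) with $\eta=\delta\eps$. If $c<\sigma$, take $\kappa=1$ in \eqref{eq:up}. Otherwise, take $\kappa<\sigma/c$, multiply \eqref{eq:up} by $\eps$, and let first $\eps\downarrow0$, then $\delta\downarrow0$ and $\kappa\uparrow\sigma/c$.
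\end{proof}

\begin{theorem}\label{thm:two}
Let the rates be equal and $c^2<N$.
\begin{itemize}
\item[(i)] If $G^*(s)>\Gamma_N(s)$ for some $s>0$, then $\Delta_k^{\min}(\rho)$ lies between two positive multiples of $\ln\frac1{1-\rho}$ as $\rho\uparrow1$, and $\Delta_k^{\min}(1)=\infty$.
\item[(ii)] If $N\ge3$ and $G^*(s)<\Gamma_N(s)$ for all $s>0$, then $\Delta_k^{\min}(\rho)=o\big(\ln\frac1{1-\rho}\big)$. If also $S\ge s_0>0$, then:
\begin{equation}
\sup_{1/2\le\rho\le1}\Delta_k^{\min}(\rho)<\infty.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
We again apply Lemma~\ref{lem:age}. Part (i) follows from Theorem~\ref{thm:one} and Lemma~\ref{lem:low}(b). For (ii), take $\kappa=1$ and the background of Lemma~\ref{lem:back}(a), so that $\Lambda(\delta\eps)\le\Lambda(0)<\infty$. By Lemma~\ref{lem:par}(b), $\theta$ in \eqref{eq:up} can be arbitrarily large, which gives the first claim. The second follows from Lemmas~\ref{lem:par}(c) and \ref{lem:up}(b).
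\end{proof}

The gain persists when the load is chosen to minimize the age.

\begin{corollary}\label{cor}
Let the rates be equal and $S\ge s_0>0$. There is a constant $C$, depending only on the law of $G$, such that for all $N\ge2$:
\begin{equation}
N\le\inf_{\rho\le1}\Delta_k^{\min}(\rho)\le N+C.
\end{equation}
In contrast, $\Delta_k^{\mathrm{ind}}\ge N+\sqrt{2(1+c^2)N}$ for every $\rho<1$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\section{Numerical Examples and Discussions}
The function $\Gamma_N$ is the LST of the gamma law with mean one and shape $1/N$. If $G$ had this law, any $N$ consecutive completion times would add up to an exponential RV. Sources that took turns sending one packet per delivery would then be Poisson in steady state, and the server would never idle. Theorem~\ref{thm:two} shows that this special law marks the boundary for general service and repair times.

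The two obstructions have different causes. When $c^2>N$, the typical fluctuations of the server exceed those of $N$ synchronized Poisson streams. When $G^*(s)>\Gamma_N(s)$ for some $s$, the server has rare fast runs that Poisson streams cannot match often enough. These runs cannot be foreseen, so a logarithmic stock of waiting packets is needed to keep the idle fraction at $1-\rho$.

Changing only the repair time can produce all three regimes. Take $N=3$ equal rates and, before rescaling time, $S\equiv1$, $\alpha=0.3$, and $R\equiv r$. Then $c^2=0.3r^2/(1+0.3r)^2$, and the condition $G^*<\Gamma_3$ means that the following is positive for all $u>0$:
\[
f(u)=\frac{3u}r+0.9(1-e^{-u})-\ln\Big(1+\frac{3u}r+0.9u\Big).
\]
For $r=5$, we have $f(0)=0$, and $f'(u)>0$ is equivalent to $(0.6+0.9e^{-u})(1+1.5u)>1.5$. This is immediate for $u\ge1$ and follows from $e^{-u}>1-u$ for $0<u<1$. For $r=30$, we have $f(2)\approx-0.12<0$. Table~\ref{tab} lists the resulting growth of the AAoI, in units of $\Exp[G]$, as given by \eqref{eq:ind} and Theorems~\ref{thm:one} and \ref{thm:two}. In the first row, the AAoI is finite at $\rho=1$ although the server is then under repair 60\% of the time.

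\begin{table}[t]
\centering
\caption{AAoI as $\eps=1-\rho\downarrow0$ for $N=3$, $S\equiv1$, $\alpha=0.3$, $R\equiv r$}
\label{tab}
\begin{tabular}{cccc}
\hline
$r$ & $c^2$ & Independent sources & Best correlation\\
\hline
5 & 1.20 & $1.10/\eps$ & bounded\\
30 & 2.70 & $1.85/\eps$ & order $\ln(1/\eps)$\\
100 & 3.12 & $2.06/\eps$ & $0.0006/\eps$\\
\hline
\end{tabular}
\end{table}

These results do not conflict with the Pollaczek-Khinchine formula, which requires future arrivals to be independent of the past of the whole system. Under (A1), the future of a source need only be independent of its own past. Thus, checking that every stream is Poisson and that completion times are i.i.d.\ does not determine even the order of magnitude of the AAoI.

\section{Conclusion}
In this paper, we studied the minimum AAoI of causally correlated Poisson sources at an unreliable FCFS server with finite fifth moments. We found its exact heavy-traffic coefficient for balanced rates. For $N\ge3$ equal rates, $c^2<N$, and service times bounded away from zero, a strict comparison with a gamma LST decides between logarithmic growth and a finite age at full load. Our constants in these two regimes are not explicit. We have not determined the exact order when $c^2=N$, when $G^*$ touches $\Gamma_N$ without exceeding it, or when one source dominates. It also remains open when the bounded regime extends to $N=2$ or to arbitrarily short service times.

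\appendices
\section{Proof of Lemma~\ref{lem:age}}\label{app:age}
Extend each $A_k$ to a Poisson process on $\mathbb R$, where the added points do not enter the queue. Let $H$ be the time spent in the system by the oldest packet present at time $t$, with $H=0$ if there is none. Under FCFS, $\Delta_k(t)\ge H$ and:
\[
A(t-H,t]\le Q(t)\le A[t-H,t].
\]
Apply \eqref{eq:king} to each source $j$ separately, backward from $t$, with drift $-\delta p_j$. Summing over $j$ shows that both $\sup_u\{A[t-u,t]-(\rho+\delta)u\}$ and $\sup_u\{(\rho-\delta)u-A(t-u,t]\}$ have mean at most $N/(2\delta)$. Hence:
\[
(\rho-\delta)\Exp[H]-\frac N{2\delta}\le\Exp[Q(t)]\le(1+\delta)\Exp[H]+\frac N{2\delta}.
\]
This gives the lower bound on $\Delta_k$.

Let $d(u)$ be the distance from $t-u$ back to the last point of $A_k$ strictly before it. All packets generated before $t-H$ have been delivered, so $\Delta_k(t)\le H+d(H)$. For $u\in[j,j+1]$ we have $d(u)\le1+d(j+1)$. Therefore:
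\[
\Delta_k(t)\le(1+\delta)H+1+\sum_{j\ge0}\big(d(j+1)-\delta j\big)^+.
\]
Each $d(j+1)$ is exponential with rate $\lambda_k\ge p_k/2$, so the sum has a uniformly bounded mean. This completes the proof.

\section{Proof of Lemma~\ref{lem:bal}}\label{app:bal}
For $V\in\{X,Y\}$, let $g_V(u)=\Exp[(u-V)^+]-u^+$. This function is nonnegative by Jensen's inequality, and $g_V''=\mu_V-\delta_0$ as distributions, where $\delta_0$ is the unit mass at $0$. Taylor's formula gives $\int f''g_V=\Exp[f(V)]-f(0)$ for convex $f\in C^2$. Thus $\int|u|^3g_V(u)\,du<\infty$ and:
\begin{equation}
\hat g_V(\theta):=\int e^{-\theta u}g_V(u)\,du=\frac{\Exp[e^{-\theta V}-1+\theta V]}{\theta^2},
\label{eq:ghat}
\end{equation}
with $\hat g_V(0)=\frac12\Var V$. Put $g=g_X-g_Y$. Its transform $\hat g$ is continuous, and it is positive on $[0,\Theta]$ in case (a) and on $[0,\infty)$ in case (b).

Suppose that $w\ge0$ is integrable and nonzero, with $g*w\ge0$. Let $\pi$ and $\chi$ have densities $g_X*w$ and $g_Y*w$, both divided by $\int g_X*w$. Then $0\le\chi\le\pi$. Moreover, $\pi*(\mu_Y-\delta_0)$ and $\chi*(\mu_X-\delta_0)$ equal the same multiple of $(g_X*g_Y*w)''$, which is \eqref{eq:bal}.

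For a large integer $n$, we choose:
\[
w(z)=e^{n\phi(z/n)}\,(1+z^+/n)^{-3}.
\]
In case (a), $\phi(y)=-\Theta\ln(1+e^{-y})$. In case (b), $\phi(y)=-1/y$ for $y>0$, and $w(z)=0$ for $z\le0$. In both cases $\int|z|w(z)\,dz<\infty$. In case (a), $w(z)\le e^{\Theta z}$, which gives the exponential moments of $\pi$. In case (b), the support of $\pi$ is bounded below, and we translate $\pi$ and $\chi$ together to $[0,\infty)$. It remains to prove that $g*w\ge0$.

Where $w(z)>0$, let $\theta_z=\phi'(z/n)>0$. Since $\phi$ is concave:
\begin{equation}
\frac{w(z-u)}{w(z)}\le e^{-\theta_zu}(1+|u|)^3,\qquad u\in\mathbb R.
\label{eq:dom}
\end{equation}
For any finite $\Theta$, $\phi''$ is bounded within a fixed distance of the set $\{\phi'\le\Theta\}$. So, for fixed $u$, the left side of \eqref{eq:dom} differs from $e^{-\theta_zu}$ by $o(1)$ as $n\to\infty$, uniformly over $z$ with $\theta_z\le\Theta$. The function $(1+e^{-\Theta u})(1+|u|)^3|g(u)|$ is integrable, and dominated convergence yields:
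\begin{equation}
\sup_{z:\,\theta_z\le\Theta}\Big|\frac{(g*w)(z)}{w(z)}-\hat g(\theta_z)\Big|\longrightarrow0.
\label{eq:unif}
\end{equation}
In case (a), $\theta_z\le\Theta$ for all $z$, so $g*w>0$ for large $n$.

In case (b), $g$ vanishes to the left of $\essinf X$ and is positive on $(\essinf X,\essinf Y]$. Translating $g$ affects neither the sign of $\hat g$ nor the claim. We may thus assume that $g=0$ on $(-\infty,-d]$ and $g>0$ on $(-d,d]$ for some $d>0$. If $z\le0$, only $u<0$ contributes to $\int g(u)w(z-u)\,du$, so the integral is nonnegative. If $z>0$ and $\theta_z>\Theta$, then \eqref{eq:dom} and the monotonicity of $\phi$ show that $(g*w)(z)/w(z)$ is at least:
\[
\frac{1}{(1+d)^{3}}\int_{-d}^0g(u)\,du-e^{-\Theta d}\int_d^\infty(1+u)^3|g(u)|\,du.
\]
Fix $\Theta$, independently of $n$, so that this is positive. Then \eqref{eq:unif} covers the remaining $z$ for large $n$. This completes the proof.

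\section{Proof of Lemma~\ref{lem:back}}\label{app:back}
(a) We first couple three unit-rate processes. Let $a=3/(4e)$, and note that $\frac14<a<\frac12$. Let $\beta$ be the law with $\beta(\pm1)=a$ and $\beta(0)=1-2a$. Write the law of a Poisson$(1)$ RV minus one as $\frac23\beta+\frac13\gamma$. Then $\gamma$ is a zero-mean probability law on $\{-1,0,1,\dots\}$ with variance $3-4a$ and:
\[
\gamma(-1)=2a,\qquad\gamma(0)=8a-2,\qquad\gamma(1)=0.
\]
Let $Y\sim\gamma$. Use the frame $(\xi,\xi')$ with $\xi\sim\beta$ and deficit $-\xi-\xi'$, where $\xi'=-\xi$ in mode 0 and $\xi'=\xi$ in mode 1. Then $\Var X=8a>\Var Y$ and $\essinf X=-2<\essinf Y$.

In the notation of Appendix~\ref{app:bal}, $g_X(u)=a(2-|u|)^+$. For $u\le0$, we have $g_Y(u)=2a(1+u)^+\le g_X(u)$. Every positive value of $Y$ is at least 2, so for $u\ge0$:
\[
g_Y(u)=\Exp[(Y-u)^+]\ge(1-u/2)^+\Exp[Y^+]=g_X(u).
\]
Hence $(e^{-\theta u}-1)g(u)\ge0$, and $\hat g(\theta)\ge\hat g(0)>0$ for all $\theta>0$. Lemma~\ref{lem:bal}(b) applies.

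Iterate the step with i.i.d.\ inputs $Y_j$. This gives a nonnegative chain with constant finite mean and increments $Y_j+\xi_j+\xi_j'$. By (P2) and induction, $(\xi_1,\dots,\xi_j)$ is i.i.d.\ and independent of the state after step $j$. The same holds for $(\xi'_1,\dots,\xi'_j)$.

Take three independent chains. Chain $i$ hands its $Y$ to process $i$, and its $\xi$ and $\xi'$ to the other two in a fixed order. In each unit interval, advance one chain chosen uniformly at random. A process that is handed the value $y$ receives $1+y$ independent uniform points in that interval. Given the choices of chains, the values handed to one process are independent with laws $\gamma$ or $\beta$. Its counts are therefore i.i.d.\ Poisson$(1)$, and it is a Poisson process.

Let $M(t)$ be the sum of the three initial states, plus $3$, plus the number of points in $(0,t]$, minus $3t$. At integer times, $M$ equals $3$ plus the sum of the current states. Thus $M\ge0$ at all times, and its mean is constant. The number of points in $(v,t]$ minus $3(t-v)$ equals $M(t)-M(v)\le M(t)$.

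For general $N\ge3$, slow this triple down by the factor $3N$. Assign an independent copy to sources $k,k+1,k+2$ (mod $N$) for each $k$. Every source receives three independent Poisson processes of rate $1/(3N)$, and $\Lambda(0)\le N\Exp[M(0)]$.

(b) By balance, there are unit vectors $e_k\in\mathbb R^2$ with $\sum_k\sqrt{p_k}\,e_k=0$. Let $W$ be a planar Brownian motion and $h=\eta^{-2}$. The Koml\'os-Major-Tusn\'ady theorem \cite{KMT1975}, \cite[Ch.~7, Sec.~5]{Ethier1986} provides a Poisson process $\Pi_k$ such that the RV
\[
\sup_{t\le h}\big|\Pi_k(0,t]-p_kt-\sqrt{p_k}\,\langle e_k,W(t)\rangle\big|
\]
exceeds $C_1\ln h+y$ with probability at most $C_2e^{-C_3y}$, for positive constants independent of $h$ and $y$. Take the $\Pi_k$ conditionally independent given $W$. The Brownian terms cancel in the sum, so $\zeta=\sup_{t\le h}|\Pi(0,t]-t|$ has $\Exp[\zeta^2]=O(\ln^2h)$.

Concatenate independent copies of this block. Number them backward, with block 0 containing $t$. Let $\zeta_j$ be the copy of $\zeta$ in block $j$, and let $\xi_j$ be the number of its points minus $h$. Each full block contributes a drift $\eta h=1/\eta$, so the supremum defining $\Lambda(\eta)$ is at most:
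\[
2\zeta_0+2\zeta_1+\sup_{j\ge0}\sum_{i=1}^j\Big(\xi_i-\frac1{2\eta}\Big)+\sum_{j\ge1}\Big(2\zeta_{j+1}-\frac j{2\eta}\Big)^{+}.
\]
By \eqref{eq:king} and $\sum_{j\ge1}(y-jd)^+\le y^2/(2d)$, its mean is at most $4\Exp[\zeta]+5\eta\Exp[\zeta^2]=O(\ln(1/\eta))$. This completes the proof.

\section{Proof of Lemma~\ref{lem:par}}\label{app:par}
We have $\Pr[\nu>j]\le e^{sK}G^*(s)^j$, and $G^*(s)\to0$ as $s\to\infty$. So $\nu$ has all exponential moments. If $G_1,\dots,G_\nu$ denote the slots of the cycle, then $T\le K+G_\nu$ and $\Exp[G_\nu^5]\le\Exp[\nu]\Exp[G^5]$. Thus $Y$ has the moments required in Lemma~\ref{lem:bal}. Wald's identities give $\Exp[Y]=0$ and $\Var Y=\kappa^2c^2\Exp[\nu]\sim\kappa^2c^2K$ as $K\to\infty$. For both frames, $X$ has all exponential moments and mean zero, by optional stopping in the second case.

(a) As $K\to\infty$, each standardized Poisson quantile function converges pointwise to the normal one. The second moments are equal, so the convergence also holds in $L^2$. Hence $\Var X\sim\sigma^2K$, and $\Var Y<\Var X$ for large $K$. Continuity of \eqref{eq:ghat} at $0$ provides $\Theta$.

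(b) Here $X$ is $K$ minus $N$ times a Poisson$(K/N)$ RV, so:
\[
\ln\Exp[e^{-\theta X}]=K\psi(\theta),\qquad\psi(\theta)=\frac{e^{N\theta}-1}N-\theta.
\]
Define $\varphi=\varphi(\theta)\ge0$ by $e^\theta G^*(\theta+\varphi)=1$. Since $G^*(\theta+\psi)<\Gamma_N(\theta+\psi)=e^{-\theta}$, we have $\varphi<\psi$ for all $\theta>0$. As $\theta\downarrow0$, $\varphi/\psi\to c^2/N<1$. Therefore:
\begin{equation}
\sup_{0<\theta\le\Theta}\varphi(\theta)/\psi(\theta)<1.
\label{eq:gap}
\end{equation}

Let $\Exp_\theta$ refer to i.i.d.\ slots whose law has density $e^{\theta-(\theta+\varphi)G}$ with respect to the original one. Changing measure at the stopping time $\nu$ gives $\Exp[e^{-\theta Y}]=\Exp_\theta[e^{\varphi T}]$. For any $h>0$:
\[
e^{\varphi T}\le e^{\varphi(K+h)}\Big(1+\sum_{i\le\nu}(e^{\varphi G_i}-1)\mathbf 1\{G_i>h\}\Big).
\]
For $\theta\le\Theta$, we also have:
\begin{align*}
\Exp_\theta[e^{\varphi G}-1;G>h]&=e^\theta\Exp[e^{-\theta G}(1-e^{-\varphi G});G>h]\\
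&\le e^\Theta\varphi\Exp[G;G>h].
\end{align*}
The tilted laws decrease stochastically in $\theta$, so $\Exp_\theta[\nu]\le\Exp_\Theta[\nu]=O(K)$. Wald's identity with $h=\sqrt K$ now yields $\ln\Exp[e^{-\theta Y}]\le\varphi(\theta)K(1+o(1))$, uniformly on $(0,\Theta]$. Together with \eqref{eq:gap}, this proves (b).

(c) Now $\nu\le K/s_0+1$ and $T\ge1$, so $Y\ge-K/s_0$. Choose $\Theta$ with $\psi(\Theta)>\Theta/s_0$, and then $K$ as in (b). Let $X_L$ be the deficit of the stopped frame, and let $P$ be the number of points of its Poisson process in $(0,K]$. The full-frame deficit can be realized as $X=K-NP$. Then $X_L=X$ on $\{P<L\}$, and $|X_L|\le K+NP$. By \eqref{eq:ghat} and dominated convergence, $\hat g_{X_L}\to\hat g_X$ uniformly on $[0,\Theta]$.

For large $L$, we thus have $\hat g_{X_L}>\hat g_Y$ on $[0,\Theta]$ and $\Exp[e^{-\Theta X_L}]>e^{\Theta K/s_0}$. By Jensen's inequality, the latter implies $\Exp[e^{-\theta X_L}]>e^{\theta K/s_0}\ge\Exp[e^{-\theta Y}]$ for all $\theta\ge\Theta$. It also implies $\essinf X_L<-K/s_0$. Since $X_L\ge-NL$, this completes the proof.

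\section{Proof of Lemma~\ref{lem:adm}}\label{app:adm}
\emph{Condition (A1).} Fix $k$. Given the cycles and frames, the background points of source $k$ form a Poisson process on the free part of $(0,\infty)$. To find the law of $\widehat A_k$, we may therefore fill the free part of the whole line with an independent Poisson process of rate $p_k$.

We first work without the weighting by $T_0$. Let $P_i$ be the pattern of source $k$ on $(-\infty,t_i+K]$, seen from $t_i$. Fix $j\ge1$, and temporarily replace the pattern up to $t_{-j}$ by an independent Poisson process. We claim that, for all $i\ge-j$, $P_i$ is Poisson and independent of $Z_i$. For $i=-j$, this follows from (P2) applied to the completed pattern.

Assume the claim for $i$. Cycle $i$ is independent of $(P_i,Z_i)$, and $(t_i+K,t_{i+1}]$ is free. Given cycle $i$ and $Z_i$, the pattern $W$ on $(-\infty,t_{i+1}]$, seen from $t_{i+1}$, is therefore Poisson. In particular, $W$ is independent of $(Z_i,Y_i)$. By (P2), $W$, the completed pattern of $F_{i+1}$, and $Z_{i+1}$ are mutually independent. This proves the claim for $i+1$.

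The replacement changes nothing after $t_0-jK$. Letting $j\to\infty$, we conclude that, given cycle 0, the original pattern on $(-\infty,t_1]$ is Poisson. The weighting and the choice of origin involve only cycle 0 and an independent uniform RV. In the time-stationary version, the pattern is thus Poisson on $(-\infty,0]$, and by stationarity on every $(-\infty,t]$. Independent thinning gives (A1).

\emph{Condition (A2).} Let $\mathcal F_0$ contain everything up to and including cycle 0, the background, and the randomness used for the steps and the thinning. The slot lengths $\widehat G_1,\widehat G_2,\dots$ from $t_1$ onward are i.i.d.\ and independent of $\mathcal F_0$. Let $\mathcal F_j$ be generated by $\mathcal F_0$ and $\widehat G_1,\dots,\widehat G_j$.

The arrivals up to any time are determined by $\mathcal F_0$ and the slot boundaries up to that time. If $j(n)$ is the slot of packet $n$, it follows that $\{j(n)=j\}\in\mathcal F_{j-1}$. Hence $G_n=\widehat G_{j(n)}$ has the law of $G$ and is independent of $\mathcal F_{j(n)-1}$.

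The time $b_n$ is the maximum of the arrival time of packet $n$ and $b_{n-1}+G_{n-1}$. By induction, it is at most the starting time of slot $j(n)$. This proves the claim about deliveries. It also gives $\mathcal H_{n-1}\subset\mathcal F_{j(n)-1}$, and hence (A2). This completes the proof.

\section{Proof of Lemma~\ref{lem:up}}\label{app:up}
Let $v$ be the start of the last dummy slot in $[t_1,t]$. The system is empty at $v$, and every slot boundary in $(v,t]$ except the first ends the slot of a packet that arrived after $v$. By Lemma~\ref{lem:adm}, $Q(t)\le A(v,t]-\widehat D(v,t]+1$. If there is no such dummy slot, the same bound holds with $v=0$ and $\nu_0$ in place of $1$. Thus:
\begin{equation}
Q(t)\le\nu_0+\sup_{0\le v\le t}\big\{A(v,t]-\widehat D(v,t]\big\},
\label{eq:Q}
\end{equation}
and $\nu_0$ has finite mean.

Let $\Phi(v,t]$ be the number of frame points in $(v,t]$ minus the frame time in $(v,t]$. For $t\in[t_i,t_{i+1})$, define the stationary process:
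\[
Z(t)=Z_{i-1}+Y_{i-1}+\Phi(t_i,t]+\kappa\big(t-t_i-\widehat D(t_i,t]\big).
\]
By (P1), the right side equals $Z_i+Y_i$ at $t=t_{i+1}$, so the pieces fit together. Let $U(t)$ be the free time in $(0,t]$ and $\widehat A=\sum_k\widehat A_k$. Then:
\begin{align}
\widehat A(v,t]-\widehat D(v,t]={}&\big[Z(t)-Z(v)\big]\nonumber\\
&+\big[\Pi(U(v),U(t)]-U(t)+U(v)\big]\nonumber\\
&+(1-\kappa)\big[t-v-\widehat D(v,t]\big].
\label{eq:dec}
\end{align}
With $\zeta_i=K+\nu_{i-1}+\nu_i-Z_{i-1}$, throughout cycle $i$ we have:
\begin{equation}
-\zeta_i\le Z(t)\le Z_i+2T_i.
\label{eq:Z}
\end{equation}
In particular, $\Exp[Z(t)^+]\le\int|z|\,\pi(dz)+2\Exp[T^2]/\Exp[T]<\infty$.

(a) The points deleted from source $k$ form a Poisson process of rate $\eps p_k$. Applying \eqref{eq:king} to each of these processes gives an RV $E$ with mean at most $N/(2\delta)$ such that, for all $v\in[0,t]$:
\[
A(v,t]\le\widehat A(v,t]-(1-\delta)\eps(t-v)+E.
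\]
Allot the drifts $\delta\eps$, $\delta\eps$, and $(1-3\delta)\eps$ to the three terms of \eqref{eq:dec}, and bound the three suprema separately.

For the first term, we may move $t$ to $0$ by stationarity and allow all $v\le0$. The RVs $Z_{i-1}$, $\nu_{i-1}$, and $\nu_i$ are independent for $i\le0$. So $\sup_{i\le0}\Exp[e^{\theta\zeta_i}]<\infty$, also after the weighting by $T_0$. By \eqref{eq:Z} and Jensen's inequality:
\begin{align*}
\Exp\Big[\sup_{v\le0}\{\delta\eps v-Z(v)\}\Big]&\le\frac1\theta\ln\sum_{j\ge0}\Exp[e^{\theta\zeta_{-j}}]\,e^{-\theta\delta\eps K(j-1)^+}\\
&\le\frac1\theta\ln\frac1\eps+O(1).
\end{align*}
The second term contributes at most $\Lambda(\delta\eps)$, because $U$ is independent of $\Pi$ and $U(t)-U(v)\le t-v$.

For the third term, the distance from $t$ back to the last slot boundary has mean $\Exp[G^2]/2$, and the earlier slots are i.i.d. For $0<\eta<1$, apply \eqref{eq:king} to the walk with increments $(1-\eta)G-1$ to get:
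\[
\Exp\Big[\sup_{u\ge0}\big\{(1-\eta)u-\widehat D(t-u,t]\big\}\Big]\le\frac{\Exp[G^2]}2+\frac{c^2}{2\eta}.
\]
This is trivially true for $\eta\ge1$ as well. If $\kappa<1$, take $\eta=(1-3\delta)\eps/(1-\kappa)$ and multiply by $1-\kappa$. Inserting the three bounds in \eqref{eq:Q} gives \eqref{eq:up}.

(b) Now $Z_i\ge0$ and $\nu_i\le K/s_0+1$, so $Z(v)$ is bounded below by a constant. The third term of \eqref{eq:dec} vanishes, and the second contributes at most $\Lambda(0)$. Using $A\le\widehat A$ in \eqref{eq:Q} completes the proof.

\section{Proof of Lemma~\ref{lem:low}}\label{app:low}
By (A2), the $G_n$ are i.i.d. The strong law, applied to them and to each source, shows that the work arriving by time $\tau$ is $\rho\tau+o(\tau)$. Since $\rho\le1$, the time $B(\tau)$ spent serving or repairing satisfies $B(\tau)/\tau\to\rho$, almost surely and in mean.

(a) Let $D$ be the renewal process of the $G_n$. For $u\le B(t)$, at most $D(B(t)-u,B(t)]$ packets depart in $(t-u,t]$. Hence:
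\begin{equation}
Q(t)\ge A(t-u,t]-D(B(t)-u,B(t)].
\label{eq:path}
\end{equation}
Fix $x,h>0$. Let $V(b)=0$ for $b<h/\eps^2$, and otherwise let:
\[
V(b)=\sup_{0\le u\le h/\eps^2}\big\{(\rho-x\eps)u-D(b-u,b]\big\}.
\]
With $\eta_k=x\eps\sqrt{p_k}/\sigma$, inequality \eqref{eq:path} gives:
\[
V(B(t))\le Q(t)+\sum_k\sup_{0\le u\le t}\big\{(\lambda_k-\eta_k)u-A_k(t-u,t]\big\}.
\]
By \eqref{eq:king}, the sum has mean at most $\sum_k\lambda_k/(2\eta_k)\le\sigma^2/(2x\eps)$.

Since $V\ge0$ and $0\le B'\le1$, we have $\int_0^\tau V(B(t))\,dt\ge\int_0^{B(\tau)}V(b)\,db$. By the ergodic theorem, the time average of $V$ converges almost surely to $v_\eps$, the mean of the same supremum for a stationary renewal process. This number does not depend on the arrivals. Fatou's lemma yields:
\[
\bar Q\ge\rho v_\eps-\sigma^2/(2x\eps).
\]
The functional central limit theorem for renewal processes and Fatou's lemma give, for a standard Brownian motion $W$:
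\[
\liminf_{\eps\downarrow0}\eps v_\eps\ge\Exp\Big[\sup_{u\le h}\{cW(u)-(1+x)u\}\Big].
\]
The right side tends to $c^2/(2(1+x))$ as $h\to\infty$. For $x=\sigma/(c-\sigma)$, we have $c^2/(1+x)-\sigma^2/x=(c-\sigma)^2$, which proves (a).

(b) Fix $s$ with $G^*(s)>\Gamma_N(s)$, and let $x=-(\ln G^*)'(s)\in(0,1)$. By Cram\'er's theorem:
\[
P_n:=\Pr[G_1+\dots+G_n\le xn]=e^{-nI+o(n)},
\]
where $I=-sx-\ln G^*(s)$. For $0<y<1$, define the decreasing function:
\[
I_0(y)=\sup_{s'\ge0}\{-s'y-\ln\Gamma_N(s')\}=\frac{y-1-\ln y}N.
\]
Then $I<I_0(x)$. Choose an integer $M$ so large that $y=(xM+2)/(M-1)<1$ and $I'=(1-1/M)I_0(y)>I$. For an integer $q\ge1$, put $n=Mq$ and $h=(xM+2)q$.

Let $J(t)$ be the number of services begun by time $t$, and let $r(t)$ be the remaining completion time of the packet in service, with $r(t)=0$ if the server is idle. Since $\{J(t)\le j\}=\{b_{j+1}>t\}\in\mathcal H_j$, the index $J=J(t)$ is a stopping time. Thus $G_{J+1},G_{J+2},\dots$ are i.i.d.\ and independent of the event:
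\[
E_t=\{Q(t)\le q,\ r(t)\le q\}\in\mathcal H_J.
\]
Also, $\int_0^\tau r(t)\,dt\le\frac12\sum_{j\le J(\tau)}G_j^2$, whose mean is at most $\tau\Exp[G^2]/2$ by Wald's identity. If $q\ge2\bar Q+\Exp[G^2]$, Markov's inequality shows that the time average of $\Pr[E_t]$ has lower limit at least $\frac12$.

Suppose that $E_t$ occurs, that $G_{J+1}+\dots+G_{J+n}\le xn$, and that the server idles for at most one time unit in $(t,t+h]$. Then packet $J+n$ is delivered by $t+h$. At most $J+q$ packets arrived by $t$, so some source generates at least $(n-q)/N$ packets in $(t,t+h]$. Its count there is Poisson with mean at most $h/N=y(n-q)/N$. By the Chernoff and union bounds, this has probability at most $Ne^{-(n-q)I_0(y)}=Ne^{-nI'}$. Therefore:
\[
\Pr[E_t]\,P_n\le\Exp[h-B(t+h)+B(t)]+Ne^{-nI'}.
\]
Averaging over $t$ gives $\frac12P_n\le\eps h+Ne^{-nI'}$. Since $I'>I$, there is a $q_0$, depending only on $N$ and the law of $G$, such that this forces $\eps\ge e^{-I'Mq}$ whenever $q\ge q_0$. Taking $q=\lceil\max\{q_0,2\bar Q+\Exp[G^2]\}\rceil$ completes the proof.

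\section{Proof of Corollary~\ref{cor}}\label{app:cor}
The age is at least the time since the last generation, so $\Delta_k\ge1/\lambda_k\ge N$. With $z=\rho/(1-\rho)$ and $G^*\le1$, formula \eqref{eq:ind} gives:
\[
\Delta_k^{\mathrm{ind}}\ge N+\frac{(1+c^2)z}2+\frac Nz\ge N+\sqrt{2(1+c^2)N}.
\]

For the upper bound, choose $y_0>0$ with $\ln(1+y)<s_0y$ for all $y\ge y_0$, and an integer $N_0\ge3$ with $N_0>(1+y_0)\Exp[G^2]$. Then $c^2<N_0$. If $N_0s\ge y_0$, we have $-\ln\Gamma_{N_0}(s)<s_0s\le-\ln G^*(s)$. If $0<N_0s\le y_0$, we have:
\begin{align*}
-\ln\Gamma_{N_0}(s)&\le s-\frac{N_0s^2}{2(1+y_0)}<s-\frac{\Exp[G^2]s^2}2\\
&\le1-G^*(s)\le-\ln G^*(s).
\end{align*}
So the scheme of Theorem~\ref{thm:two}(ii) applies to $N_0$ parent streams at $\rho=1$, with some finite mean queue length $\bar Q_0$.

Let $M=\lceil N/N_0\rceil$. Split each parent into $M$ consecutively numbered sources by independent uniform labels. Each new source is Poisson with rate $1/(MN_0)$, and the labels are independent of the parent streams and of the queue length.

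Fix $k$ and $t$. Let $u_1<u_2<\cdots$ be the distances from $t$ back to the points of the parent of source $k$, extended with labels to negative times. All but the $Q(t)$ most recent packets of this parent have been delivered. Hence $\Delta_k(t)\le u_{Q(t)+J}$, where $J$ is geometric with mean $M$ and independent of $Q(t)$ and the $u_j$. Moreover:
\[
u_{Q(t)+J}\le u_J+2N_0Q(t)+\sup_{j\ge0}\{u_{J+j}-u_J-2N_0j\}.
\]
By \eqref{eq:king}, $\Delta_k\le MN_0+2N_0\bar Q_0+N_0/2\le N+C$.

Finally, discard all but $N$ of the $MN_0$ sources and simulate the slots of the discarded packets. Removing packets from an FCFS queue delays no other packet. Each remaining packet therefore still enters service by the start of its slot, so the proof of (A2) in Appendix~\ref{app:adm} applies with the labels included in $\mathcal F_0$. The load is $N/(MN_0)\le1$. This completes the proof.

\end{document}
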